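\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\Al}{A_n^{(\ell)}}
\newcommand{\xa}{x_{\alpha,n,\ell}^{\delta}}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\Hs}{\mathcal H}
\newcommand{\R}{\mathbb R}

\begin{document}
\title{A Short Proof of the Error Estimates for\\ Arnoldi--Tikhonov Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ramlau and Reichel estimated the error of Arnoldi--Tikhonov regularization when the
solution of the discretized equation satisfies a source condition with exponent
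$0\le\nu\le1$ and the regularization parameter solves a modified discrepancy equation.
They deduced the estimate from a theorem of Neubauer. This paper gives a short direct
proof. The normal equation, tested with the error in a weighted inner product, yields an
identity from which the effect of the parameter choice can be read off. The resolvent
identity then accounts for the Arnoldi approximation. The resulting bound has an explicit
constant that is independent of the dimension, and it does not contain the additional
projection term of the original estimate. The bound for the total error follows under the
usual assumptions on the discretization, provided that the source elements are uniformly
bounded and the Arnoldi error is at most of the order of the noise.
\end{abstract}

\section{Introduction}\label{sec1}
Consider an equation
\begin{equation}\label{opeq}
Ax=y
\end{equation}
with an injective bounded linear operator $A:\X\to\Y$ between real Hilbert spaces, whose
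inverse is unbounded. Its solution $\widehat x$ is to be approximated from data $y^\delta$
with $\|y-y^\delta\|_\Y\le\delta$, where $\delta>0$ is known. The Arnoldi--Tikhonov method
discretizes $A$ and $y^\delta$ to obtain a matrix $A_n\in\R^{n,n}$ and a vector
$y_n^\delta\in\R^n$. It then uses $\ell$ Arnoldi steps to construct a matrix $\Al$ of low
rank with $\|A_n-\Al\|\le h_\ell$, and computes
\begin{equation}\label{tik}
\xa:=\arg\min_{z\in\R^n}\bigl\{\|\Al z-y_n^\delta\|^2+\alpha\|z\|^2\bigr\}.
\end{equation}
The parameter $\alpha>0$ is determined by the equation
\begin{equation}\label{rule}
\alpha^3\Bigl\langle\bigl(\Al(\Al)^*+\alpha I\bigr)^{-3}R_\ell y_n^\delta,
R_\ell y_n^\delta\Bigr\rangle=\eta^2,\qquad \eta:=Eh_\ell+C\delta,
\end{equation}
where $R_\ell$ is the orthogonal projector onto the range of $\Al$, and $C$ and $E$ are
constants.

Let $x_n$ solve the discrete equation in the sense that $\|A_nx_n-y_n^\delta\|\le\delta$,
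and let $x_n=(A_n^*A_n)^\nu v_n$ with $0\le\nu\le1$, $v_n\in\mathcal N(A_n)^\perp$, and
$\|v_n\|\le\rho$. The main result of Ramlau and Reichel \cite[Proposition 4.2]{RR} states
that if $n$ is fixed, $C>1$, $E>3\|x_n\|$, and $\alpha$ solves \eqref{rule}, then
\begin{equation}\label{old}
\|\xa-x_n\|=o\bigl((\delta+h_\ell)^{2\nu/(2\nu+1)}\bigr)+p(\ell,\nu),
\end{equation}
with $O$ in place of $o$ when $\nu=1$. The term $p(\ell,\nu)\ge0$ depends on
$\|(I-R_\ell)A_n\|$. Their bound for the distance to $\widehat x$
\cite[Corollary 4.9]{RR} combines \eqref{old} with an estimate of Natterer \cite{Na} for
the discretization error. The proof of \eqref{old} in \cite{RR} verifies the hypotheses of
results of Neubauer \cite[Proposition 2.6 and Theorem 3.1]{Ne}, which carry the analysis.
Bianchi, Donatelli, Furch\`i, and Reichel \cite{BDFR1,BDFR2} have since treated iterated
Tikhonov regularization and Golub--Kahan bidiagonalization.

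We prove \eqref{old} from first principles, for $C\ge1$ and $E\ge\|x_n\|$ and without the
term $p(\ell,\nu)$. Under the same assumptions we obtain, for every $n$,
\[
\|\xa-x_n\|\le5\rho^{1/(2\nu+1)}\eta^{2\nu/(2\nu+1)}.
\]

Equation \eqref{rule} is a version of the rule of Raus \cite{Ra} and Gfrerer \cite{Gf}.
We compare the error for this rule with the a priori bound for an arbitrary second
parameter $\beta$. Such comparisons are known as quasi-optimality or oracle inequalities;
see Raus and H\"amarik \cite{RH1}, their paper \cite{RH2} for perturbed operators, and Jin
and Math\'e \cite{JM}. These works are the closest to ours. The customary proof splits the
error into approximation error and propagated noise, transfers the discrepancy equation
to exact data, and uses it once from above and once from below. The contribution of this
paper is to replace that chain of estimates by one identity, \eqref{identity} below;
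Remark \ref{compare} gives the comparison in detail. The idea of pairing the error with a
weighted residual also underlies the monotone error rule of Tautenhahn and H\"amarik
\cite{TH}; see \cite{HKPRT} for a survey. The resolvent estimate that we use is standard
and can be found, e.g., in \cite[Lemma 1]{HKKR}. None of these results is assumed below.

Sections \ref{sec2} and \ref{sec3} describe the discretization and the Arnoldi
approximation. Section \ref{sec4} contains the proof of the main estimate, which does not
depend on Section \ref{sec2}, and the bound for the total error. An example in Section
\ref{sec5} shows that the exponent is sharp when $n$ may vary, and Section \ref{sec6}
comments on extensions.

\section{The discretized operator equation}\label{sec2}
We use the setting of \cite[Section 2]{RR}. Let $\X=L_2(\Omega)$, let $\Hs^s$ denote the
Sobolev spaces on $\Omega$, and let $0\ne\widehat x\in\Hs^k$ with $k>0$. Choose subspaces
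$\X_n\subset\X$ of dimension $n$ with discretization parameter $h(n)\searrow0$. We assume
that there are $0<l<\infty$ and $c\ge1$, independent of $n$, such that
\begin{align}
c^{-1}\|z\|_{\Hs^{-l}}\le\|Az\|_\Y&\le c\|z\|_{\Hs^{-l}}
 &&\text{for all } z\in\X,\label{smoothing}\\
\|z\|_\X&\le c\,h(n)^{-l}\|z\|_{\Hs^{-l}}
 &&\text{for all } z\in\X_n,\label{inverse}\\
\|\widehat x-z_n\|_\X+h(n)^{-l}\|\widehat x-z_n\|_{\Hs^{-l}}
 &\le c\,h(n)^k\|\widehat x\|_{\Hs^k}
 &&\text{for some } z_n\in\X_n.\label{approx}
\end{align}
These are the usual smoothing, inverse, and approximation estimates of the theory of
projection methods. Let $Q_n$ be the orthogonal projector onto $\Y_n:=A\X_n$. The
following bound is due to Natterer \cite{Na}; we include the standard argument.

\begin{proposition}\label{disc}
Let \eqref{smoothing}--\eqref{approx} hold, let $\widetilde y$ be either $y$ or
$y^\delta$, and let $x_n\in\X_n$ solve $Ax_n=Q_n\widetilde y$. Then
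\begin{equation}\label{natterer}
\|\widehat x-x_n\|_\X\le c^4\bigl(h(n)^k\|\widehat x\|_{\Hs^k}+h(n)^{-l}\delta\bigr).
\end{equation}
\end{proposition}

\begin{proof}
Since $A(x_n-z_n)=Q_n(\widetilde y-Az_n)$, we obtain from \eqref{smoothing} and
\eqref{inverse} that
\[
\|x_n-z_n\|_\X\le c^2h(n)^{-l}\|\widetilde y-Az_n\|_\Y
\le c^2h(n)^{-l}\bigl(\delta+c\|\widehat x-z_n\|_{\Hs^{-l}}\bigr).
\]
Add $\|\widehat x-z_n\|_\X$ and apply \eqref{approx}.
\end{proof}

In particular, the choice
\begin{equation}\label{choice}
h(n)\sim\bigl(\delta/\|\widehat x\|_{\Hs^k}\bigr)^{1/(k+l)}
\end{equation}
gives, with a constant $C'$ independent of $\delta$,
\begin{equation}\label{discrate}
\|\widehat x-x_n\|_\X\le C'\|\widehat x\|_{\Hs^k}^{l/(k+l)}\delta^{k/(k+l)}.
\end{equation}

After choosing bases, we identify $\X_n$ and $\Y_n$ with $\R^n$. The restriction of $A$ to
$\X_n$ becomes the matrix $A_n$, and $Q_ny$ and $Q_ny^\delta$ become vectors $y_n$ and
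$y_n^\delta$. The inner product $\langle\cdot,\cdot\rangle$ on $\R^n$ may be any positive
multiple of the Euclidean one; the factor $1/n$ is used in \cite{RR}. We write $\|\cdot\|$
for the associated vector and operator norms. As in \cite{RR}, we assume that
\begin{equation}\label{coord}
\|y_n-y_n^\delta\|\le\delta,\qquad \|z\|_\X\le c_{\max}\|z\|\quad\text{for all }z\in\X_n,
\end{equation}
with $c_{\max}$ independent of $n$. For either choice of $\widetilde y$, we then have
$\|A_nx_n-y_n^\delta\|\le\delta$.

\section{The Arnoldi approximation of a matrix}\label{sec3}
The Arnoldi process with initial vector $y_n^\delta$ produces a decomposition
$A_nV_{n,\ell}=V_{n,\ell+1}H_{\ell+1,\ell}$. Here $H_{\ell+1,\ell}$ is of upper Hessenberg
form, and the columns of $V_{n,j}$ are an orthonormal basis of
$\operatorname{span}\{y_n^\delta,A_ny_n^\delta,\dots,A_n^{j-1}y_n^\delta\}$. Set
\[
\Al:=V_{n,\ell+1}H_{\ell+1,\ell}V_{n,\ell}^*=A_nV_{n,\ell}V_{n,\ell}^*.
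\]
The last expression remains meaningful if the process terminates in step $\ell$. The only
information about $\Al$ that we need is a number $h_\ell\ge0$ with
\begin{equation}\label{hl}
\|A_n-\Al\|\le h_\ell.
\end{equation}

Let $\sigma_j$ be the positive singular values of $\Al$, with left singular vectors $u_j$.
The left-hand side of \eqref{rule} equals
\[
\sum_j\Bigl(\frac{\alpha}{\sigma_j^2+\alpha}\Bigr)^3\langle y_n^\delta,u_j\rangle^2 .
\]
Unless $R_\ell y_n^\delta=0$, this function of $\alpha$ increases strictly from $0$ to
$\|R_\ell y_n^\delta\|^2$. Hence, for $\eta>0$, equation \eqref{rule} has a solution
precisely when $\eta<\|R_\ell y_n^\delta\|$, and the solution is unique.

\section{Error bounds for the Arnoldi--Tikhonov method}\label{sec4}
For a matrix $M$ and $\beta>0$, define
\[
S_\beta(M):=\beta(M^*M+\beta I)^{-1}.
\]
Inequalities between symmetric matrices are understood in the sense of quadratic forms.
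The first result contains the whole analysis of the parameter choice.

\begin{proposition}\label{key}
Let $B\in\R^{n,n}$, $g\in\R^n$, and $\alpha>0$, and put
\[
x_\alpha:=(B^*B+\alpha I)^{-1}B^*g,\qquad
\eta:=\bigl\langle\alpha^3(BB^*+\alpha I)^{-3}g,g\bigr\rangle^{1/2}.
\]
Then every $x\in\R^n$ with $\|g-Bx\|\le\eta$ satisfies
\begin{equation}\label{keybd}
\|x_\alpha-x\|\le\|S_\beta(B)x\|+\frac{3\eta}{\sqrt\beta}\qquad\text{for all }\beta>0.
\end{equation}
\end{proposition}

\begin{proof}
Write $S:=S_\beta(B)$ and $T_t:=t(BB^*+tI)^{-1}$, and introduce
\[
u:=x_\alpha-x,\qquad e:=g-Bx,\qquad r:=g-Bx_\alpha=T_\alpha g.
\]
Then $Bu=e-r$ and $\eta^2=\langle T_\alpha r,r\rangle$, and the normal equation reads
$\alpha x_\alpha=B^*r$. Since $I-S=\beta^{-1}B^*T_\beta B$ and $SB^*=B^*T_\beta$, we have
\[
u+Sx=(I-S)u+Sx_\alpha=B^*T_\beta\Bigl(\frac{e-r}{\beta}+\frac r\alpha\Bigr).
\]
Take the inner product with $\beta u$. In terms of $\lambda:=\beta/(2\alpha)$ and the norm
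$|w|:=\langle T_\beta w,w\rangle^{1/2}$, the right-hand side becomes
$|e-r|^2+2\lambda\langle T_\beta(e-r),r\rangle$. Thus,
\begin{equation}\label{identity}
\beta\langle u,u+Sx\rangle=(1-\lambda)\,|e-r|^2+\lambda\,\bigl(|e|^2-|r|^2\bigr).
\end{equation}
Note that $|e|\le\|e\|\le\eta$. If $\lambda\ge1$, then $T_\beta\ge T_\alpha$, so that
$|r|\ge\eta$ and neither term on the right is positive. If $\lambda<1$, then
$T_\beta\le2T_\alpha$, so that $|r|\le\sqrt2\,\eta$ and the right-hand side is a convex
combination of two numbers that do not exceed $9\eta^2$. In either case
\[
\|u\|\bigl(\|u\|-\|Sx\|\bigr)\le\langle u,u+Sx\rangle\le 9\eta^2/\beta .
\]
If \eqref{keybd} failed, both factors on the left would exceed $3\eta/\sqrt\beta$.
\end{proof}

We can now show the main estimate.

\begin{theorem}\label{main}
Let $\delta>0$, let $x_n\in\R^n$ satisfy $\|A_nx_n-y_n^\delta\|\le\delta$, and let
\eqref{hl} hold. Assume that $\alpha>0$ solves \eqref{rule} with $C\ge1$ and
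$E\ge\|x_n\|$. Then
\begin{equation}\label{oracle}
\|\xa-x_n\|\le\|S_\beta(A_n)x_n\|+\frac{4\eta}{\sqrt\beta}\qquad\text{for all }\beta>0.
\end{equation}
If, in addition, for some $0\le\nu\le1$ and $\rho>0$,
\begin{equation}\label{source}
x_n=(A_n^*A_n)^\nu v_n,\qquad v_n\in\mathcal N(A_n)^\perp,\qquad\|v_n\|\le\rho,
\end{equation}
then
\begin{equation}\label{rate}
\|\xa-x_n\|\le5\rho^{1/(2\nu+1)}(Eh_\ell+C\delta)^{2\nu/(2\nu+1)}.
\end{equation}
Moreover, if \eqref{source} holds with $\nu<1$, and $A_n$, $x_n$, $C$, and $E$ are fixed,
then
\begin{equation}\label{littleo}
\|\xa-x_n\|=o\bigl((\delta+h_\ell)^{2\nu/(2\nu+1)}\bigr)
\qquad\text{as }\delta+h_\ell\searrow0.
\end{equation}
\end{theorem}

\begin{proof}
Let $B:=\Al$, $D:=A_n-B$, and $g:=R_\ell y_n^\delta$. Since $R_\ell B=B$, we have
$B^*g=B^*y_n^\delta$, so that $\xa=(B^*B+\alpha I)^{-1}B^*g$, and
\[
\|g-Bx_n\|=\|R_\ell(y_n^\delta-A_nx_n+Dx_n)\|\le\delta+h_\ell\|x_n\|\le\eta.
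\]
Hence Proposition \ref{key} applies with $x=x_n$. To pass from $B$ to $A_n$, use
\[
S_\beta(B)-S_\beta(A_n)
=\beta(B^*B+\beta I)^{-1}\bigl(B^*D+D^*A_n\bigr)(A_n^*A_n+\beta I)^{-1}.
\]
Every matrix $M$ satisfies $\|(M^*M+\beta I)^{-1}\|\le1/\beta$ and
$\|M(M^*M+\beta I)^{-1}\|\le1/(2\sqrt\beta)$, the latter because
$2\sigma\sqrt\beta\le\sigma^2+\beta$. Therefore
$\|S_\beta(B)-S_\beta(A_n)\|\le h_\ell/\sqrt\beta$. As $h_\ell\|x_n\|\le\eta$, the bound
\eqref{oracle} follows from \eqref{keybd}.

Now assume \eqref{source}. Let $t_j$ be the positive eigenvalues of $A_n^*A_n$, with
orthonormal eigenvectors $w_j$. Then $\|S_\beta(A_n)x_n\|=\beta^\nu\omega(\beta)$, where
\begin{equation}\label{omega}
\omega(\beta)^2=\sum_j\Bigl(\frac{t_j^\nu\beta^{1-\nu}}{t_j+\beta}\Bigr)^2
\langle v_n,w_j\rangle^2 .
\end{equation}
With $\beta=(K\eta)^{2/(2\nu+1)}$ for an arbitrary $K>0$, inequality \eqref{oracle} becomes
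\[
\|\xa-x_n\|\le\bigl(K^{2\nu/(2\nu+1)}\omega(\beta)+4K^{-1/(2\nu+1)}\bigr)\,
\eta^{2\nu/(2\nu+1)}.
\]
The fractions in \eqref{omega} are at most one, so $\omega(\beta)\le\rho$, and $K=1/\rho$
gives \eqref{rate}. For $\nu<1$ they tend to zero as $\beta\searrow0$, and so does
$\omega(\beta)$. Letting first $\eta\searrow0$ and then $K\to\infty$ gives
\eqref{littleo}, because $\eta\le\max\{C,E\}(\delta+h_\ell)$.
\end{proof}

\begin{remark}
Since $p(\ell,\nu)\ge0$, the estimates \eqref{littleo} for $\nu<1$ and \eqref{rate} for
$\nu=1$ imply \eqref{old}. The proof does not need the convergence of the projectors
$R_\ell$, which is obtained in \cite[Proposition 4.1]{RR} by excluding breakdown of the
Arnoldi process. The theorem also covers the values $C=1$ and $E=3\|x_n\|$ that are used
in the computations of \cite[Section 5]{RR}.
\end{remark}

\begin{remark}\label{compare}
We indicate what \eqref{identity} replaces. The customary argument is carried out for a
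more general setting in \cite[Section 3]{JM}. In the situation of Proposition \ref{key},
it assumes $\|e\|\le\varepsilon<\eta$, introduces the approximation error
$b(t):=\|S_t(B)x\|$ and the exact-data discrepancy $d:=\|BS_\alpha(B)^{3/2}x\|$, and proves
the five estimates
\begin{gather*}
\|u\|\le b(\alpha)+\frac{\varepsilon}{2\sqrt\alpha},\qquad
\eta-\varepsilon\le d\le\eta+\varepsilon,\qquad d\le\sqrt\alpha\,b(\alpha),\\
b(\alpha)\le b(\beta)\quad(\beta\ge\alpha),\qquad
b(\alpha)\le b(\beta)+\frac{d}{\sqrt\beta}\quad(\beta\le\alpha).
\end{gather*}
These are combined in one way for $\beta\ge\alpha$ and in another for $\beta\le\alpha$,
and the resulting constant is unbounded as $\varepsilon\nearrow\eta$. Our proof uses none
of the five estimates, and the two ranges of $\beta$ enter only in bounding the right-hand
side of \eqref{identity}. Dividing \eqref{identity} by $\beta$ and letting
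$\beta\to\infty$ gives
\[
2\alpha\langle u,x_\alpha\rangle=\|e\|^2-\|r\|^2-\|e-r\|^2,
\]
a form of the classical relation behind the variational analysis of Morozov's discrepancy
principle. Thus, \eqref{identity} is a weighted version of that relation, and the weight
is what allows exponents up to $\nu=1$.
\end{remark}

The constant in \eqref{rate} does not depend on $n$. We may therefore let $n$ grow as
$\delta$ decreases, which is required for a bound of the total error.

\begin{corollary}\label{total}
Let \eqref{smoothing}--\eqref{approx} and \eqref{coord} hold, choose $n$ according to
\eqref{choice}, and let the element $x_n$ of Proposition \ref{disc} satisfy
\eqref{source}. Let $\ell$ be such that \eqref{hl} holds with $h_\ell\le\kappa\delta$, and
let $\alpha>0$ solve \eqref{rule} with $C\ge1$ and $E\ge\|x_n\|$. Then
\[
\|\widehat x-\xa\|_\X\le C'\|\widehat x\|_{\Hs^k}^{l/(k+l)}\delta^{k/(k+l)}
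+5c_{\max}\,\rho^{1/(2\nu+1)}\bigl((E\kappa+C)\delta\bigr)^{2\nu/(2\nu+1)}.
\]
In particular, if $\nu=1$ and $\rho$, $\kappa$, $C$, and $E$ remain bounded as
$\delta\searrow0$, then $\|\xa-x_n\|=O(\delta^{2/3})$ and
\[
\|\widehat x-\xa\|_\X\le C'\|\widehat x\|_{\Hs^k}^{l/(k+l)}\delta^{k/(k+l)}
+O(\delta^{2/3}).
\]
\end{corollary}

\begin{proof}
By \eqref{coord}, Theorem \ref{main} applies and
$\|\widehat x-\xa\|_\X\le\|\widehat x-x_n\|_\X+c_{\max}\|\xa-x_n\|$. Insert
\eqref{discrate} and \eqref{rate}.
\end{proof}

The statements for $\nu=1$ are those of \cite[Corollaries 4.6 and 4.9]{RR}. Conditions
\eqref{smoothing}--\eqref{approx} enter only through \eqref{natterer}, so they may be
replaced by any hypotheses under which that bound holds.

\section{An example}\label{sec5}
The dimension is fixed in \eqref{littleo}, as it is for \eqref{old} in
\cite[Section 4]{RR}. The following example shows that a uniform bound for the source
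elements does not suffice to remove this restriction.

\begin{example}
Let $A_n=\operatorname{diag}(1,1/2,\dots,1/n)$, let $v_n$ be a unit eigenvector for the
eigenvalue $\sigma=1/n$, and put $x_n=\sigma^{2\nu}v_n$. Then \eqref{source} holds with
$\rho=1$. If no entry of $y_n^\delta$ vanishes, then $\ell=n$ Arnoldi steps give
$\Al=A_n$ and $R_\ell=I$, and we may take $h_\ell=0$. Set $\alpha=\sigma^2$, fix
$C\ge1$ and $E\ge1$, and define $\eta=C\delta$ by \eqref{rule}. As $y_n^\delta\to A_nx_n$,
we have
\[
\xa\to\tfrac12x_n,\qquad\eta\to2^{-3/2}\sigma^{2\nu+1}.
\]
For each $n$, we can therefore choose $y_n^\delta$ so that
$\|A_nx_n-y_n^\delta\|\le\delta$, $\eta\le\sigma^{2\nu+1}$, and
\[
\|\xa-x_n\|\ge\tfrac14\sigma^{2\nu}\ge\tfrac14\eta^{2\nu/(2\nu+1)}.
\]
Here $\eta\to0$ as $n\to\infty$. Hence the order in \eqref{rate} cannot be improved
uniformly in $n$ for any $\nu\in[0,1]$.
\end{example}

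\section{Conclusion and extensions}\label{sec6}
The estimate of Ramlau and Reichel for the Arnoldi--Tikhonov solution follows from the
identity \eqref{identity} and the resolvent identity. The Arnoldi process enters only
through \eqref{hl}. Theorem \ref{main} therefore holds for every approximation of $A_n$
with a known error bound, for instance for one computed by Golub--Kahan bidiagonalization.

Proposition \ref{key} and Theorem \ref{main} also hold for bounded operators between real
Hilbert spaces, with $R_\ell$ the orthogonal projector onto the closure of the range of
the approximating operator. The only change in the proofs is that the sum \eqref{omega}
becomes a spectral integral, which tends to zero for $\nu<1$ by dominated convergence.

\end{document}
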